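# The Optimal Number of Samples for Monotone Stochastic Variational Inequalities with Small Variance and Unlimited Sample Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling-free algorithms save samples by evaluating each one several times. We determine the limit of this saving for stochastic variational inequalities in $\mathbb R^n$ with a monotone mean, $L$-Lipschitz samples that need not be monotone, variance at most $\sigma^2$, and a solution within distance $D$ of the initial point. Put $K=LD/\varepsilon\ge1$ and $\delta=\sigma/(LD)$. If $0<\delta\le(6K)^{-100}$ and evaluations are free, the number of samples needed for root-mean-square residual $\varepsilon$ is
$$\Theta\Big(1+\frac{\min\{K,\ln n\}}{\ln(1/\delta)}\Big).$$
The algorithm attaining the logarithmic dependence on $n$ may use exponentially many evaluations. The lower bound applies to every estimator, even one that knows the sampled operators completely, and it holds for cocoercive means. At every positive variance and for large $K$, it shows that a dimension-free guarantee requires $\Omega\big(\sigma^2/\varepsilon^2+K/\ln(K/\min\{\delta,1\})\big)$ samples.

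**AMS subject classifications:** 90C15, 49J40, 65K15, 68Q25

**Key words:** Stochastic variational inequality, resampling-free, sample reuse, sample complexity, minimax lower bound.

## 1. Introduction

Let $\xi$ be a random variable with distribution $\mathbf P$ on a set $\Xi$, let $T:\mathbb R^n\times\Xi\to\mathbb R^n$ be measurable, and put $F(x)=\mathbb E[T(x,\xi)]$. Given a non-empty closed convex set $\Omega\subset\mathbb R^n$, the stochastic variational inequality (SVI) asks for $x^*\in\Omega$ such that
$$\langle x-x^*,F(x^*)\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.1}$$
This covers expected-value formulations of convex programs, saddle point problems and complementarity problems.

The two classical approaches use samples in opposite ways. Sample average approximation draws one data set and reuses it indefinitely. Its analysis by uniform convergence gives sample sizes that grow linearly with $n$ [22]. Stochastic approximation keeps drawing new samples [2, 9]. For monotone $L$-Lipschitz problems, it reaches residual $\varepsilon$ with
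$$\widetilde O\big(LD/\varepsilon+\sigma^2/\varepsilon^2\big)\tag{1.2}$$
samples, each evaluated once. Here $D$ bounds the initial distance to a solution, $\sigma^2$ bounds the variance, and $\widetilde O$ hides logarithms. See Chen and Luo [4] for unconstrained saddle point problems and Lee and Kim [13] for monotone inclusions.

Resampling-free methods lie between these approaches. Mishchenko *et al.* [17] use one monotone sample in both halves of an extragradient step, and Yoon and Loizou [23] compare the same-sample and independent-sample variants. Li, Cai and Han [14] remove the second sampling from a projection contraction method. They assume a cocoercive mean and Lipschitz samples, and they do not require the samples to be monotone. The resulting bias is controlled by the empirical process estimates of [10], whose constants depend on the dimension.

The method of [14] is motivated by the cost of sampling, and it halves the number of samplings per iteration. This leads to the question studied here: *if a sample may be evaluated as often as we wish, how many samples are still needed?* The second term of (1.2) is statistical. The first is the usual iteration count of a deterministic method, so one might expect it to disappear when evaluations are free. For monotone samples and small variance it does (Remark 2.1). For general Lipschitz samples we show that the answer depends on the logarithm of the dimension.

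Foster *et al.* [7] distinguished sample complexity from evaluation complexity in stochastic convex optimization. Lower bounds for evaluations, such as [18], say nothing once an entire sampled operator is revealed. The high-dimensional examples of [21] defeat empirical risk minimization, while stochastic approximation solves them. Our lower bound has to defeat every estimator.

Our contributions are the following, with $K=LD/\varepsilon\ge1$ and $\delta=\sigma/(LD)>0$. They assume a monotone mean, $L$-Lipschitz samples and bounded variance.

1. If $\delta\le(12K)^{-3}$, an anchored prediction-correction algorithm can keep each sample for order $\ln(1/\delta)$ iterations. It needs $O(1+K/\ln(1/\delta))$ samples.

2. If $\delta\le(6K)^{-100}$, then $O(1+\ln n/\ln(1/\delta))$ samples suffice, at a possibly exponential cost in evaluations. At any variance, $O(1+\ln n/\ln N)$ mini-batches of size $N$ therefore suffice once $N$ exceeds a dimension-free polynomial in $K$ and $\delta$.

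3. If $\delta\le(6K)^{-100}$, the smaller of the two sample bounds is optimal in every dimension, up to an absolute constant. For larger variance, (1.2) is the best dimension-free sample bound up to logarithms, even with unlimited reuse.

Section 2 gives the tools and the sampling model. Section 3 presents and analyzes the two algorithms. Section 4 proves the lower bound and the main result, Theorem 4.2. Section 5 concludes.

## 2. Preliminaries

### 2.1. Basic notions and properties

We write $B(y,r)$ for a closed Euclidean ball and $\mathbb B=B(0,1)$. The projection onto a closed convex set $V$ is $\Pi_V$, and $\Pi=\Pi_\Omega$. For a random vector $Z$, let $|Z|_2=(\mathbb E\|Z\|^2)^{1/2}$.

An operator $H$ is monotone if $\langle H(x)-H(y),x-y\rangle\ge0$ for all $x,y$. It is $c$-strongly monotone if this inner product is at least $c\|x-y\|^2$, and $c$-cocoercive if it is at least $c\|H(x)-H(y)\|^2$.

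Let $F$ be monotone and $L$-Lipschitz, and put $h=1/(2L)$. We measure accuracy by the scaled natural residual
$$r(x)=h^{-1}\|x-\Pi(x-hF(x))\|,$$
which equals $\|F(x)\|$ when $\Omega=\mathbb R^n$. The resolvent $J$ is defined by
$$J(x)=\Pi\big(x-hF(J(x))\big).$$
Both $J$ and $I-J$ are nonexpansive, and the fixed points of $J$ are the solutions of (1.1) [1].

**Lemma 2.1** (Lieder [15]). *Let $J$ be nonexpansive with a fixed point $x^*$, and let $y^{k+1}=\frac1{k+2}y^0+\frac{k+1}{k+2}J(y^k)$. Then $\|y^k-J(y^k)\|\le2\|y^0-x^*\|/(k+1)$.*

**Lemma 2.2.**

*(i) (Maurey [19]) If $\mathcal C\subset\mathbb B$ is finite, every point of $\operatorname{conv}\mathcal C$ lies within $m^{-1/2}$ of an average of $m$ points of $\mathcal C$, with repetitions allowed.*

*(ii) (Johnson and Lindenstrauss [11]) There is an absolute constant $C$ with the following property. If $X$ is a finite subset of a Euclidean space, $0<\eta<1$ and $n\ge C\eta^{-2}\ln|X|$, then some map $A:X\to\mathbb R^n$ satisfies $(1-\eta)\|x-y\|\le\|A(x)-A(y)\|\le\|x-y\|$ on $X$.*

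*(iii) (Kirszbraun [12]) A Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant.*

### 2.2. The sampling model

**Assumption 2.1.** The set $\Omega$, a point $x^0\in\Omega$ and constants $L,D,\sigma>0$ are given, and:

(i) $T(\cdot,\xi)$ is $L$-Lipschitz on $\mathbb R^n$ for almost every $\xi$.

(ii) $F$ is monotone on $\mathbb R^n$, and (1.1) has a solution with $\|x^*-x^0\|\le D$.

(iii) $\mathbb E\|T(x,\xi)-F(x)\|^2\le\sigma^2$ for every $x\in\mathbb R^n$.

An *$R$-sample estimator* is a measurable, possibly randomized, rule. It receives the given data and the complete operators $T(\cdot,\xi^1),\dots,T(\cdot,\xi^R)$ for independent samples $\xi^i$, and returns a point $\hat x$. The *sample complexity* $R^*=R^*(n,L,D,\sigma,\varepsilon)$ is the least $R\ge1$ for which some such estimator has $\mathbb E[r(\hat x)^2]\le\varepsilon^2$ on every problem in $\mathbb R^n$ satisfying Assumption 2.1.

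By translation and scaling, we assume from now on that
$$x^0=0,\qquad L=D=1,\qquad h=\tfrac12,\qquad\varepsilon=1/K,\qquad\sigma=\delta.$$

**Lemma 2.3.** *Under Assumption 2.1, let $\nu>0$ and let $x_\nu$ solve (1.1) with $F+\nu I$ in place of $F$. Then $\|x_\nu\|\le1$, and for every $x$,*
$$r(x)\le3\|x-J(x)\|,\qquad r(x)\le\nu+5\|x-x_\nu\|.$$

*Proof.* The first inequality follows from $\|J(x)-\Pi(x-hF(x))\|\le\frac12\|x-J(x)\|$.

Monotonicity gives $\langle F(x_\nu),x_\nu-x^*\rangle\ge0$. Adding $\langle F(x_\nu)+\nu x_\nu,x^*-x_\nu\rangle\ge0$ yields $\|x_\nu\|\le\|x^*\|\le1$. Since $x_\nu=\Pi(x_\nu-hF(x_\nu)-h\nu x_\nu)$, we get $r(x_\nu)\le\nu$. Finally, $r$ is $5$-Lipschitz. □

**Remark 2.1.** If the samples are monotone and $\delta\le1/(20K^2)$, one sample is enough. Take $\nu=1/(2K)$ and solve the variational inequality for $T(\cdot,\xi)+\nu I$. By strong monotonicity, its solution is within $\|T(x_\nu,\xi)-F(x_\nu)\|/\nu$ of $x_\nu$, and Lemma 2.3 applies. Without monotone samples, the difficulty is that Assumption 2.1(iii) controls a sample only at points chosen independently of it.

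## 3. Algorithms with repeated use of each sample

### 3.1. An anchored prediction-correction algorithm

The first algorithm applies Halpern's iteration to an approximate resolvent, as in [5]. Each sample is kept for $m$ iterations.

**Algorithm 3.1.**

1. Set $x^0=0$, $m=\lceil\frac16\log_2(1/\delta)\rceil$, $l=\lceil\log_2(1/\delta)\rceil$ and $R=\lceil12K/m\rceil$.
2. For $k=0,\dots,Rm-1$, draw a new sample $\xi$ if $m$ divides $k$, and compute
$$\begin{aligned}
&\text{prediction:}&&z^{k,0}=x^k,\qquad z^{k,j+1}=\Pi\big(x^k-\tfrac12T(z^{k,j},\xi)\big),\quad 0\le j<l,\\
&\text{correction:}&&x^{k+1}=\tfrac{k+1}{k+2}\,z^{k,l}.
\end{aligned}$$
3. Return $\hat x=x^{Rm}$.

We first compare a prediction with the exact resolvent at an arbitrary reference point.

**Lemma 3.1.** *Under Assumption 2.1, if $\delta<1$, then for every $w\in\mathbb R^n$,*
$$\|z^{k,l}-J(w)\|\le2\|x^k-w\|+\|T(J(w),\xi)-F(J(w))\|+\delta\|w-x^*\|.$$

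*Proof.* Put $a_j=\|z^{k,j}-J(w)\|$. Since $\Pi$ is nonexpansive and the sample is $1$-Lipschitz,
$$a_{j+1}\le\|x^k-w\|+\tfrac12a_j+\tfrac12\|T(J(w),\xi)-F(J(w))\|.$$
Also $a_0\le\|x^k-w\|+\|w-x^*\|$, because $I-J$ is nonexpansive and vanishes at $x^*$. Iterate and use $2^{-l}\le\delta$. □

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, $K\ge1$ and $\delta\le(12K)^{-3}$. Then Algorithm 3.1 uses $O(1+K/\ln(1/\delta))$ samples, and $|r(\hat x)|_2\le1/K$.*

*Proof.* Let $y^k$ be the sequence of Lemma 2.1 with $y^0=0$. It satisfies $\|y^k-x^*\|\le1$. Put $\Delta_i=|x^{im}-y^{im}|_2$.

Fix $i<R$. For $im\le k<(i+1)m$, define
$$w^{im}=x^{im},\qquad w^{k+1}=\tfrac{k+1}{k+2}J(w^k).$$
Then $|w^k-y^k|_2\le\Delta_i$. The points $w^k$ are independent of the current sample, so Lemma 3.1 gives
$$|x^{k+1}-w^{k+1}|_2\le2|x^k-w^k|_2+\delta(2+\Delta_i).$$
Consequently $\Delta_{i+1}\le\Delta_i+2^m\delta(2+\Delta_i)$.

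Since $R\le13K$ and $2^m\le2\delta^{-1/6}$, we have
$$3R\,2^m\delta\le78K\delta^{5/6}\le\frac1{6K}.$$
Induction from $\Delta_0=0$ now gives $\Delta_i\le3i\,2^m\delta\le1/(6K)$. By Lemmas 2.1 and 2.3 and the nonexpansiveness of $I-J$,
$$|r(\hat x)|_2\le3\Big(\frac2{Rm+1}+\Delta_R\Big)\le\frac1K.\qquad\square$$

### 3.2. A list contraction algorithm

The second algorithm maintains a finite list whose convex hull nearly contains a regularized solution. Each sample multiplies the *logarithm* of the list size by at most $\delta^{1/10}$.

To achieve this, we consider an exact projection iteration with randomly rounded iterates. This iteration is independent of the sample, so the sample is accurate along it. The sample may not identify the next rounded iterate, but it reduces the choice to a short list, and we follow every choice.

The rounding by a random radius and a random order is due to Calinescu, Karloff and Rabani [3]. Its analysis through ratios of ball sizes follows [16]. Short descriptions and random rounding have also been used to justify data reuse in statistics [6, 8].

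Set
$$\nu=\frac1{2K},\quad\mu=\frac1{\lceil32K^2\rceil},\quad\rho=\mu^8,\quad\alpha=\mu^6,\quad s=\frac\delta\alpha,\quad\bar k=\mu^{-2},$$
and define
$$\Phi(x)=\Pi\big(x-\tfrac\nu4(F(x)+\nu x)\big),\qquad\widehat\Phi(x,\xi)=\Pi\big(x-\tfrac\nu4(T(x,\xi)+\nu x)\big).$$

**Algorithm 3.2.**

1. Choose a $\rho$-net $\mathcal C_0\subset\mathbb B$ of $\mathbb B$ with $|\mathcal C_0|\le(3/\rho)^n$. Set $R=1+\lceil10\ln n/\ln(1/\delta)\rceil$.
2. For $i=1,\dots,R$, draw one sample $\xi^i$ and perform steps 3–5.
3. Let $V=\operatorname{conv}\mathcal C_{i-1}$, and let $\mathcal N$ be the set of averages of $\rho^{-2}$ points of $\mathcal C_{i-1}$. Let $Z_0$ consist of one point of $\mathcal C_{i-1}$, chosen independently of $\xi^i$. Put
$$u=\frac{2s\ln|\mathcal N|}{\rho\alpha},\qquad M=\lfloor e^{u/\alpha}\rfloor.$$
4. For $k=0,\dots,\bar k-1$, independently draw $r_k$ uniformly from $[\rho,2\rho]$ and a uniformly random order of $\mathcal N$. For each $z\in Z_k$, select the first $M$ points, or all of them if there are fewer, of
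$$\mathcal N\cap B\big(\Pi_V\widehat\Phi(z,\xi^i),\,r_k+s\big).$$
Let $Z_{k+1}$ be the set of all selected points.
5. Set $\mathcal C_i=Z_{\bar k}$.
6. Return a point $\hat x\in\mathcal C_R$.

**Remark 3.1.** By Lemma 2.2(i), $\mathcal N$ is a $\rho$-net of $V$. Hence every list is non-empty, and the convex hulls of the lists are nested. A sample is never needed after its own round.

The operator $F+\nu I$ is $\nu$-strongly monotone and $2$-Lipschitz. Therefore $\Phi$ has Lipschitz constant at most $(1-\nu^2/4)^{1/2}\le1-\mu$, and its fixed point is $x_\nu\in\mathbb B$. Moreover,
$$|\widehat\Phi(x,\xi)-\Phi(x)|_2\le\delta\qquad\text{for each fixed }x.\tag{3.1}$$

For a non-empty compact convex set $V\subset\mathbb B$, let $x_V$ be the fixed point of $\Pi_V\circ\Phi$. In particular, $x_{\mathbb B}=x_\nu$. The next lemma ensures that the errors of successive rounds only add up.

**Lemma 3.2.** *Let $V'\subset V\subset\mathbb B$ be non-empty compact convex sets with $\operatorname{dist}(x_V,V')\le\eta$. Then $\|x_{V'}-x_V\|\le2\sqrt{\eta/\mu}$.*

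*Proof.* The operator $G=I-\Phi$ is $\mu$-strongly monotone, and $\|G(x)\|\le2\|x-x_\nu\|\le4$ on $\mathbb B$. Choose $z\in V'$ with $\|z-x_V\|\le\eta$. The two fixed point equations give
$$\langle G(x_V),x_{V'}-x_V\rangle\ge0,\qquad\langle G(x_{V'}),z-x_{V'}\rangle\ge0.$$
Hence
$$\mu\|x_{V'}-x_V\|^2\le\langle G(x_{V'}),x_{V'}-x_V\rangle\le\langle G(x_{V'}),z-x_V\rangle\le4\eta.\qquad\square$$

We now analyze one round.

**Proposition 3.1.** *Suppose that Assumption 2.1 holds, $K\ge1$ and $\delta\le(6K)^{-100}$. Then in round $i$ of Algorithm 3.2:*

*(i) $\ln|\mathcal C_i|\le\delta^{1/10}\ln|\mathcal C_{i-1}|$.*

*(ii) Conditionally on the earlier rounds, $\operatorname{dist}(x_V,\mathcal C_i)\le4\mu^7$ with probability at least $1-3\mu^4$.*

*Proof.* (i) We have $|\mathcal C_i|\le M^{\bar k}$ and $\ln|\mathcal N|\le\rho^{-2}\ln|\mathcal C_{i-1}|$. Thus
$$\ln|\mathcal C_i|\le\frac{2\delta\bar k}{\rho^3\alpha^3}\ln|\mathcal C_{i-1}|=2\delta\mu^{-44}\ln|\mathcal C_{i-1}|.$$
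Since $\mu^{-1}\le(6K)^2$, we have $2\mu^{-44}\le(6K)^{89}\le\delta^{-9/10}$.

(ii) Condition on the earlier rounds. The claim is trivial if $|\mathcal N|=1$, so assume $u>0$. Let $z_0$ be the point of $Z_0$. Put $y_k=\Pi_V\Phi(z_k)$, and let $z_{k+1}$ be the first point of $\mathcal N\cap B(y_k,r_k)$ in the order drawn at step $k$. This sequence is independent of $\xi^i$, and
$$\|z_{k+1}-x_V\|\le(1-\mu)\|z_k-x_V\|+2\rho.$$
As $\mu\le1/32$, it follows that
$$\|z_{\bar k}-x_V\|\le2e^{-1/\mu}+2\rho/\mu\le4\mu^7.$$
It remains to show that $z_{\bar k}\in Z_{\bar k}$ with the stated probability.

Put $a_k=|\mathcal N\cap B(y_k,r_k)|$ and $b_k=|\mathcal N\cap B(y_k,r_k+2s)|$. We exclude three events at each step.

(a) *The sample error $\|\widehat\Phi(z_k,\xi^i)-\Phi(z_k)\|$ exceeds $s$.* By independence and (3.1), this has probability at most $\delta^2/s^2\le\alpha$.

(b) *The ratio $b_k/a_k$ exceeds $e^u$.* Condition on $y_k$ and put $f(t)=\ln|\mathcal N\cap B(y_k,t)|$. For $t\ge\rho$ we have $0\le f(t)\le\ln|\mathcal N|$. Therefore
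$$\mathbb E\ln\frac{b_k}{a_k}=\frac1\rho\Big(\int_{2\rho}^{2\rho+2s}f-\int_\rho^{\rho+2s}f\Big)\le\frac{2s}\rho\ln|\mathcal N|=\alpha u.$$
By Markov's inequality, this event has probability at most $\alpha$.

(c) *We have $b_k/a_k\le e^u$, but at least $M$ points of $\mathcal N\cap B(y_k,r_k+2s)$ precede $z_{k+1}$.* Condition on $y_k$ and $r_k$. Each of the $b_k-a_k$ outer points precedes all the inner points with probability $1/(a_k+1)$. So the expected number of preceding points is at most $e^u-1$. Bernoulli's inequality gives
$$M\ge e^{u/\alpha}-1\ge(e^u-1)/\alpha.$$
Hence this event also has probability at most $\alpha$.

Suppose that none of these events occurs at step $k$. Then
$$B(y_k,r_k)\subset B\big(\Pi_V\widehat\Phi(z_k,\xi^i),r_k+s\big)\subset B(y_k,r_k+2s),$$
and $z_{k+1}$ is among the first $M$ points of $\mathcal N$ in the middle ball. Thus $z_k\in Z_k$ implies $z_{k+1}\in Z_{k+1}$. The total probability of the excluded events is at most $3\alpha\bar k=3\mu^4$. □

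**Theorem 3.2.** *Suppose that Assumption 2.1 holds, $K\ge1$, $\delta\le(6K)^{-100}$ and $\ln n\le K$. Then Algorithm 3.2 uses $1+\lceil10\ln n/\ln(1/\delta)\rceil$ samples, and $|r(\hat x)|_2\le1/K$.*

*Proof.* We have $\ln(3/\rho)\le\ln3+16\ln(6K)\le\frac12\delta^{-1/10}$. Proposition 3.1(i) gives
$$\ln|\mathcal C_R|\le\delta^{R/10}\,n\ln(3/\rho)\le\tfrac12.$$
So $\mathcal C_R=\{\hat x\}$, and $x_{\operatorname{conv}\mathcal C_R}=\hat x$.

Since $R\le K+2\le1/\mu$, the conclusion of Proposition 3.1(ii) holds in every round except with probability at most $3\mu^3\le\mu^2$. When it does, apply Lemma 3.2 along
$$\mathbb B\supset\operatorname{conv}\mathcal C_0\supset\dots\supset\operatorname{conv}\mathcal C_R.$$
Each inclusion moves the fixed point by at most $4\mu^3$, so $\|\hat x-x_\nu\|\le4(R+1)\mu^3\le\mu$.

In every case $\|\hat x-x_\nu\|\le2$. Hence $|\hat x-x_\nu|_2\le3\mu$, and Lemma 2.3 gives $|r(\hat x)|_2\le\nu+15\mu\le1/K$. □

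Both algorithms can use the mean of a mini-batch as their sampled operator.

**Corollary 3.1.** *Under Assumption 2.1, let $K\ge1$, let $\delta>0$ be arbitrary, and let $N\ge\max\{\delta^4,(6K)^{400}\}$. Then $|r(\hat x)|_2\le1/K$ can be achieved with*
$$O\Big(1+\frac{\min\{K,\ln n\}}{\ln N}\Big)$$
*mini-batches of size $N$, evaluating only the mean operator of the current mini-batch.*

*Proof.* A mini-batch mean satisfies Assumption 2.1 with noise level $\delta/\sqrt N\le N^{-1/4}\le(6K)^{-100}$. Use $N^{-1/4}$ in place of $\delta$. Apply Theorem 3.2 if $\ln n\le K$, and Theorem 3.1 otherwise. □

## 4. Lower bound and optimality

### 4.1. Construction of the hard problems

The problems are indexed by a sign vector $\theta$. A sample shows $\theta$ with a few entries erased, and its operator is computed from the visible entries alone. The vector is so long that some entry is probably erased in all $R$ samples. This use of a coordinate missed by every sample comes from [21].

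The solution is a chain of encodings of $\theta$, linked by a shift as in deterministic lower bounds [18]. The new ingredient is that each link is a tensor square. It doubles the sensitivity of the encoding to a single sign, while remaining a contraction in mean square.

Fix $R\ge1$, $0<\tau\le1/100$ and $0<p\le\tau^6$. Put
$$d=\lceil p^{-R}\rceil,\qquad t_0=\lceil\log_2(d/\tau^2)\rceil,\qquad\bar t=t_0+\lceil1/\tau\rceil,\qquad\mathcal H=(\mathbb R^2)^{\otimes d}.$$

**The encodings.** For $t\ge0$ and $\theta\in\{-1,1\}^d$, define
$$c_t=e^{-2^t\tau^2/d},\qquad\phi_t(\pm1)=\Big(\sqrt{\tfrac{1+c_t}2},\ \pm\sqrt{\tfrac{1-c_t}2}\Big),\qquad v_t(\theta)=\bigotimes_{j=1}^d\phi_t(\theta_j).$$
These are unit vectors. If $\theta$ and $\theta'$ differ in $k$ entries, then
$$\langle v_t(\theta),v_t(\theta')\rangle=c_t^k.\tag{4.1}$$
Since $c_{t+1}=c_t^2$, the families $\{v_t(\theta)\otimes v_t(\theta)\}_\theta$ and $\{v_{t+1}(\theta)\}_\theta$ have the same Gram matrix. Hence there is a linear map $W_t:\mathcal H\otimes\mathcal H\to\mathcal H$ with $\|W_t\|\le1$ such that
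$$W_t\big(v_t(\theta)\otimes v_t(\theta)\big)=v_{t+1}(\theta)\qquad\text{for all }\theta.$$

Let $b=(1,0)^{\otimes d}$. The number $\gamma=\langle b,v_0(\theta)\rangle$ does not depend on $\theta$, and $\gamma^2=(\frac{1+c_0}2)^d\ge c_0^{d/2}\ge1-\tau^2$. Thus
$$\|v_0(\theta)v_0(\theta)^\top-bb^\top\|=\sqrt{1-\gamma^2}\le\tau.\tag{4.2}$$

**The samples.** Under $\mathbf P_\theta$, the sample $\xi\in\{-1,1,*\}^d$ is obtained by replacing each $\theta_j$ with $*$, independently with probability $p$. Define the orthogonal projection
$$P_t^\xi=\bigotimes_{j=1}^dP_{t,j},\qquad P_{t,j}=\begin{cases}I_2,&\xi_j=*,\\\phi_t(\xi_j)\phi_t(\xi_j)^\top,&\xi_j\ne*.\end{cases}$$
For the rest of this subsection, $\theta$ is fixed, $v_t=v_t(\theta)$, and expectations refer to $\mathbf P_\theta$.

**Lemma 4.1.** *We have $P_t^\xi=v_tv_t^\top+Q_t^\xi$, where $Q_t^\xi$ is an orthogonal projection with $Q_t^\xi v_t=0$. For every $w\in\mathcal H$,*
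$$\mathbb E\|Q_t^\xi w\|^2\le p\operatorname{dist}(w,\mathbb Rv_t)^2.$$

*Proof.* For $S\subset\{1,\dots,d\}$, form $e_S$ from $v_t$ by replacing each factor indexed by $S$ with a unit vector perpendicular to it. The vectors $e_S$ form an orthonormal basis, and $e_\emptyset=v_t$. The projection $P_t^\xi$ fixes $e_S$ if every entry in $S$ is erased, and annihilates it otherwise. Therefore
$$\mathbb E\|Q_t^\xi w\|^2=\sum_{S\ne\emptyset}p^{|S|}\langle w,e_S\rangle^2\le p\operatorname{dist}(w,\mathbb Rv_t)^2.\qquad\square$$

**The links.** For $y,w\in\mathcal H$ and $s\ge0$, define
$$G_t(y,s)=(\|y\|-s)_+\frac{W_t(y\otimes y)}{\|y\|^2},\qquad Y_t(w,\xi)=G_t\big(P_t^\xi w,\tau\|w\|\big),$$
with $G_t(0,s)=0$.

**Lemma 4.2.** *The map $G_t(\cdot,s)$ is $\sqrt2$-Lipschitz, and $Y_t(\cdot,\xi)$ is $2$-Lipschitz. Moreover,*
$$|Y_t(w,\xi)-Y_t(w',\xi)|_2\le(1+2\tau)\|w-w'\|.\tag{4.3}$$

*Proof.* The map $G_t$ is continuous and vanishes where $\|y\|\le s$. It therefore suffices to bound derivatives where $\|y\|>s$ and to integrate along segments.

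There, put $e=y/\|y\|$, and let $\dot y_\perp$ be the component of $\dot y$ perpendicular to $e$. The derivative of $G_t$ in the direction $(\dot y,\dot s)$ is
$$W_t\Big[(\langle e,\dot y\rangle-\dot s)\,e\otimes e+\Big(1-\frac s{\|y\|}\Big)(\dot y_\perp\otimes e+e\otimes\dot y_\perp)\Big].$$
The three tensors are orthogonal, so its squared norm is at most
$$(\langle e,\dot y\rangle-\dot s)^2+2\|\dot y_\perp\|^2.\tag{4.4}$$
Taking $\dot s=0$ proves the first claim.

For $Y_t$ and a unit direction $\dot w$, we have $y=P_t^\xi w$, $\dot y=P_t^\xi\dot w$ and $|\dot s|\le\tau$. So (4.4) is at most $(1+\tau)^2+2\|\dot y_\perp\|^2\le4$, which proves the second claim.

Now fix $w\ne0$ and $\dot w$. By Lemma 4.1, the event $\|Q_t^\xi w\|>\tau^2\|w\|$ has probability at most $p/\tau^4\le\tau^2$. Suppose that it does not occur and that $\|y\|>\tau\|w\|$. Then the sine of the angle between $e$ and $v_t$ equals $\|Q_t^\xi w\|/\|y\|\le\tau$. Since $\dot y=\langle v_t,\dot w\rangle v_t+Q_t^\xi\dot w$, we obtain
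$$\|\dot y_\perp\|\le\tau+\|Q_t^\xi\dot w\|.$$
Counting the derivative as zero where $\|y\|\le\tau\|w\|$, its expected squared norm is at most
$$(1+\tau)^2+2(2\tau^2+2p+\tau^2)\le(1+2\tau)^2.$$
Integration along the segment and Minkowski's inequality give (4.3). □

**The chain.** Put $\lambda=(1-4\tau)(1-\tau)$ and $a=(\sum_{t=0}^{\bar t}\lambda^{2t})^{-1/2}$. For $w=(w_0,\dots,w_{\bar t})\in\mathcal H^{\bar t+1}$, define $\Psi=(\Psi_0,\dots,\Psi_{\bar t})$ by
$$\Psi_0(w,\xi)=a\gamma b+(P_0^\xi-bb^\top)w_0,\qquad\Psi_{t+1}(w,\xi)=(1-4\tau)Y_t(w_t,\xi).$$
This formula does not involve $\theta$. Define the unit vector
$$u(\theta)=\big(a\lambda^tv_t(\theta)\big)_{t=0}^{\bar t}.$$

**Proposition 4.1.** *The following statements hold.*

*(i) $\Psi(u(\theta),\xi)=u(\theta)$ almost surely.*

*(ii) $\Psi(\cdot,\xi)$ is $\sqrt5$-Lipschitz, and $|\Psi(w,\xi)-\Psi(w',\xi)|_2\le(1-\tau)\|w-w'\|$.*

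*(iii) There is a deterministic map $\Psi^\circ$, depending on $\theta$, with*
$$\mathbb E\|\Psi(w,\xi)-\Psi^\circ(w)\|^2\le3p\min\{\|w\|^2,\|w-u(\theta)\|^2\}.$$

*(iv) If $\theta'$ differs from $\theta$ in one entry, then $\|u(\theta)-u(\theta')\|^2\ge\frac12p^{36\tau R}$.*

*Proof.* (i) Use $P_t^\xi v_t=v_t$, $\langle b,v_0\rangle=\gamma$, and $Y_t(cv_t,\xi)=(1-\tau)c\,v_{t+1}$ for $c\ge0$.

(ii) A difference of two orthogonal projections has norm at most one. With Lemma 4.2, this gives the constant $\sqrt5$. By (4.2) and Lemma 4.1,
$$|(P_0^\xi-bb^\top)y|_2\le(\tau+\sqrt p)\|y\|\le2\tau\|y\|.$$
The square of the mean-square Lipschitz constant of $\Psi$ is thus at most
$$4\tau^2+(1-4\tau)^2(1+2\tau)^2\le4\tau^2+(1-2\tau)^2\le(1-\tau)^2.$$

(iii) Obtain $\Psi^\circ$ by replacing each $P_t^\xi$ with $v_tv_t^\top$. Lemma 4.2 gives
$$\|\Psi(w,\xi)-\Psi^\circ(w)\|^2\le3\sum_t\|Q_t^\xi w_t\|^2.$$
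Apply Lemma 4.1. The line $\mathbb Rv_t$ contains both $0$ and the $t$-th block of $u(\theta)$.

(iv) For $t\ge t_0$ we have $c_t\le e^{-1}<\frac12$. By (4.1),
$$\|u(\theta)-u(\theta')\|^2=2a^2\sum_{t=0}^{\bar t}\lambda^{2t}(1-c_t)\ge a^2\sum_{t=t_0}^{\bar t}\lambda^{2t}\ge\tfrac12\lambda^{2t_0}.$$
The last step uses $a^2\ge1-\lambda^2$ and $\lambda^{2/\tau}\le e^{-8}$. Finally, $\lambda\ge1-5\tau\ge e^{-6\tau}$, and
$$t_0\le2+\big(R+\tfrac13\big)\log_2(1/p)\le3R\ln(1/p).\qquad\square$$

### 4.2. The sample complexity

The space $\mathcal H^{\bar t+1}$ is too large to match Theorem 3.2. However, Proposition 4.1 involves only distances, so it survives a nonlinear reduction of the dimension.

**Theorem 4.1.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\delta\le1$, $R\ge1$ and $n\ge(\kappa/\delta)^{12R}$. Then there is a finite family of problems on $\Omega=\mathbb R^n$ such that:*

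*(i) every sampled operator is $1$-Lipschitz;*

*(ii) $F$ is $\kappa^{-1}$-strongly monotone and $2$-cocoercive, and its zero satisfies $\|x^*\|\le1$;*

*(iii) $\mathbb E\|T(x,\xi)-F(x)\|^2\le\delta^2\min\{1,\|x-x^*\|^2\}$ for every $x$;*

*(iv) every $R$-sample estimator satisfies, on some member of the family,*
$$|\hat x-x^*|_2\ge\frac15\Big(\frac\delta\kappa\Big)^{864R/\kappa}.$$

*Proof.* Take $\kappa_0\ge800$, $\tau=8/\kappa$ and $p=\min\{\delta^2,\tau^6\}$, so that $p\ge(\delta/\kappa)^6$. The set $X=\{0\}\cup\{u(\theta):\theta\in\{-1,1\}^d\}$ has $2^d+1$ points. If $\kappa_0$ is large enough, then
$$C(\tau/2)^{-2}\ln|X|\le\tau^{-6}p^{-R}\le p^{-2R}\le n.$$
Lemma 2.2(ii), with $\eta=\tau/2$, gives a map $A:X\to\mathbb R^n$. Translate it so that $A(0)=0$.

By Lemma 2.2(iii), extend $A$ to a nonexpansive map on $\mathcal H^{\bar t+1}$. Extend the inverse of $A|_X$ to a $(1-\tau/2)^{-1}$-Lipschitz map $\bar A$ on $\mathbb R^n$. After composing with the projection onto the unit ball, which fixes $X$, we may assume $\|\bar A(x)\|\le1$. Define
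$$T(x,\xi)=\tfrac14\Big(x-A\big(\Psi(\bar A(x),\xi)\big)\Big).$$
The family consists of this one function $T$ with the distributions $\mathbf P_\theta$.

Each sample has Lipschitz constant at most $\frac14\big(1+\sqrt5/(1-\tau/2)\big)\le1$, which proves (i).

By Proposition 4.1(ii) and Jensen's inequality, $I-4F$ is Lipschitz with constant
$$\frac{1-\tau}{1-\tau/2}\le1-\frac\tau2.$$
Hence $F$ is $(\tau/8)$-strongly monotone and $2$-cocoercive. By Proposition 4.1(i), its zero is $x^*(\theta)=A(u(\theta))\in\mathbb B$. This proves (ii).

A variance is at most the mean squared distance to any fixed vector. Comparing with $A(\Psi^\circ(\bar A(x)))$ and using Proposition 4.1(iii), we get
$$\mathbb E\|T(x,\xi)-F(x)\|^2\le\frac{3p}{16}\min\Big\{1,\frac{\|x-x^*\|^2}{(1-\tau/2)^2}\Big\},$$
which proves (iii).

For (iv), draw $\theta$ uniformly. We may give the estimator the labels $\xi^1,\dots,\xi^R$, since they determine the sampled operators. With probability $1-(1-p^R)^d\ge\frac12$, some entry $j$ is erased in all of them.

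Condition on such labels, on the randomness of the estimator, and on all entries of $\theta$ except the first such $j$. Then $\hat x$ is fixed, and the two remaining sign vectors $\theta,\theta'$ are equally likely. The conditional mean squared error is at least
$$\tfrac14\|x^*(\theta)-x^*(\theta')\|^2\ge\tfrac18(1-\tau/2)^2p^{36\tau R}.$$
Therefore some $\theta$ satisfies
$$|\hat x-x^*|_2\ge\tfrac14(1-\tau/2)\,p^{18\tau R}\ge\tfrac15(\delta/\kappa)^{864R/\kappa}.\qquad\square$$

Combining this with Section 3 gives the main result.

**Theorem 4.2.** *There are absolute constants $c,C,K_0>0$ such that the sample complexity under Assumption 2.1 satisfies the following in every dimension $n\ge1$.*

*(i) If $K\ge K_0$ and $\delta>0$, then with $\delta_1=\min\{\delta,1\}$,*
$$R^*\ge c\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{\min\{K,\ln n\}}{\ln(K/\delta_1)}\Big).$$

*(ii) If $K\ge1$ and $0<\delta\le(6K)^{-100}$, then*
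$$c\Big(1+\frac{\min\{K,\ln n\}}{\ln(1/\delta)}\Big)\le R^*\le C\Big(1+\frac{\min\{K,\ln n\}}{\ln(1/\delta)}\Big).$$

*Proof.* (i) Put $K_0=15\kappa_0$ and $\kappa=K/15$. Suppose that
$$1\le R\le\frac{\min\{K,\ln n\}}{12960\,\ln(K/\delta_1)}.$$
Then $n\ge(\kappa/\delta_1)^{12R}$ and $864R\ln(\kappa/\delta_1)\le\kappa$. By Theorem 4.1 and strong monotonicity, every $R$-sample estimator has, on some problem,
$$|r(\hat x)|_2=|F(\hat x)|_2\ge\frac1{5e\kappa}>\frac1K.$$
So $R^*$ exceeds the displayed bound on $R$.

The variance term follows from the standard two-point argument [20]. Let $\Omega=\mathbb R^n$ and $T(x,\xi)=4\varepsilon x-\xi e_1$, where $e_1$ is a unit vector and $\xi$ is Gaussian with mean $\pm4\varepsilon$ and variance $\sigma^2$. The solutions are $\pm e_1$. At every point, the two squared residuals sum to at least $32\varepsilon^2$.

If $R\le\sigma^2/(64\varepsilon^2)$, the two laws of the data have relative entropy at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The average of the two mean squared residuals is then at least $8\varepsilon^2$. Hence $R^*>\sigma^2/(64\varepsilon^2)$, and averaging the two lower bounds proves (i).

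(ii) The upper bound is Theorem 3.2 if $\ln n\le K$, and Theorem 3.1 otherwise. For $K\ge K_0$, the lower bound follows from (i), from $\ln(K/\delta)\le2\ln(1/\delta)$, and from $R^*\ge1$. For $K<K_0$, it follows from $R^*\ge1$ after decreasing $c$. □

**Remark 4.1.** If $K\ge K_0$ and $\delta>(6K)^{-100}$, part (i) gives $\sup_nR^*=\Omega(\sigma^2/\varepsilon^2+K/\ln K)$. In this range, unlimited reuse can improve the dimension-free bound (1.2) only by logarithmic factors. The hard problems have a cocoercive mean and Lipschitz samples, so they belong to the class studied in [14].

**Remark 4.2.** The lower bound counts all sampled operators available to the estimator. For a mini-batch method, it therefore bounds the total number of samples. We do not claim that the number of mini-batches in Corollary 3.1 is optimal, because a mean of many samples has more structure than Assumption 2.1 records.

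## 5. Conclusion

For SVI problems with a monotone mean, Lipschitz samples and $0<\delta\le(6K)^{-100}$, unlimited reuse leaves a sample complexity of order $1+\min\{K,\ln n\}/\ln(1/\delta)$. Three facts account for this:

(i) One sample can support order $\ln(1/\delta)$ anchored prediction-correction steps.

(ii) One sample can multiply the logarithm of the number of candidates by a positive power of $\delta$.

(iii) No estimator improves on the better of these two strategies by more than a constant factor.

The exponent $100$ has not been optimized, and the dependence on the dimension at larger variance remains open. It also remains open whether the logarithmic dependence on $n$ can be achieved with polynomially many evaluations.
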